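# When Does a Clean-Data Guarantee Survive Data Contamination? A Sharp Threshold for Contaminated Recursive Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are analyzed on independent samples but trained on corpora that contain their own output. We determine when a guarantee for the first setting implies one for the second. Consider any convex class of densities bounded above and below, with metric entropy $H$, and let $\mathcal C_n=\inf_\varepsilon\{n\varepsilon^2+H(\varepsilon)\}$. Suppose a learner attains the rate $n^{-p}$ on i.i.d. data with failure probability at most $e^{-C\mathcal C_n}$. Then, without modification, it converges under contaminated recursive training with real-data fraction $\alpha$ at the rate $t^{-\min\{p,\alpha\}}$, up to a logarithm. For $\alpha<p$ this rate is exact for every such learner. Conversely, on every infinite-dimensional class over a nonatomic space, any learner can be altered on an event of i.i.d. probability $e^{-c\mathcal C_n}$ so that it collapses, however close $\alpha$ is to one. The model-agnostic theorem of Wang, Niu and Li (2026) is therefore false in its in-probability form, even for minimax-optimal learners, and becomes true at confidence $1-e^{-\Theta(\mathcal C_n)}$. We also treat cross-entropy loss, biased real data and vanishing real-data fractions.

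## 1 Introduction

Text and images produced by generative models are published online, collected, and used to train later models. Statistical guarantees for these models, however, almost always concern independent draws from a fixed distribution. Repeating the analysis for every architecture inside a feedback loop is not realistic. One would like a general principle that converts a clean-data guarantee into a guarantee under recursion.

Wang, Niu and Li (2026) proposed such a principle. In their contaminated recursive training (CRT), each round adds real and synthetic samples to a growing corpus, and the model is retrained on all of it. They state that a learner with a uniform rate $n^{-p}$ over a convex class converges under CRT at the rate $t^{-\min\{p,\alpha\}}$, and that this remains true when rates are understood in probability.

Their argument applies the clean-data guarantee to the corpus as if it were an i.i.d. sample from the average of the distributions that generated it. The corpus is not such a sample, because later distributions are functions of earlier data. A guarantee in probability allows an exceptional set of corpora, and the learner's own output may drive the corpus into that set. This leaves the central question open: *how strong must a clean-data guarantee be to certify that a model survives training on its own output?*

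We answer this question for every infinite-dimensional convex class of densities that are bounded above and below on a nonatomic space. What matters is the failure probability of the guarantee. It must be exponentially small in the capacity $\mathcal C_n$ of the class, which measures how much information a generator can write into a shuffled corpus of size $n$. When the entropy is polynomial and the minimax rate is $n^{-p}$, the critical failure probability is $\exp(-\Theta(n^{1-2p}))$.

Sufficiency follows from a transfer theorem that holds for arbitrary adaptively generated data. It needs no parametrization, likelihood structure or stability of the learner. Necessity follows from a coding argument, in which the model writes the digits of one training example into the rest of the corpus and later recognizes them.

Section 2 reviews related work. Sections 3 and 4 give the two sides of the threshold, and Section 5 treats biased and vanishing real data. All proofs are in the Appendix.

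## 2 Previous Work

Earlier results on recursive training fall into three groups. The first concerns loops that receive no new real data. Shumailov et al. (2024) established collapse when old data are discarded. Gerstgrasser et al. (2024), Dey and Donoho (2024), and Barzilai and Shamir (2025) showed that accumulation limits the damage in regular parametric models. Barzilai and Shamir also constructed families on which maximum likelihood is consistent and yet collapses. This is the closest precedent for Section 4, but their consistency is pointwise and no fresh real data arrive.

The second group admits fresh real data and studies specific estimators. Kanabar and Gastpar (2025) treat discrete distributions, Amin et al. (2026) treat means and classifiers, and Hardt (2026) treats the population-level recursion. Turgeman and Tirer (2026) give a sharp consistency criterion for Gaussian estimation when the real-data fraction varies.

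The third is the model-agnostic approach of Wang, Niu and Li (2026). We use their framework and their solution of the resulting scalar recursion.

Our transfer theorem is related to comparisons between exchangeable and i.i.d. laws (Diaconis and Freedman, 1980; Christandl et al., 2009). Tang and Polyanskiy (2023) and Han and Niles-Weed (2024) compare shuffled samples with i.i.d. samples when the individual laws are fixed in advance. Here each law may depend on all earlier observations. Two ingredients of our proof have known sources. Paying for adaptivity by a description length is familiar from adaptive data analysis (Dwork et al., 2015). Lemma A.1(a) is a fixed-sample-size version of the Poisson embedding behind soft local times (Popov and Teixeira, 2015). The new step steers the cumulative sampling law exactly onto a net point, at a cost quadratic in the mesh.

## 3 Recursive Training under Data Contamination

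Let $(\mathcal X,\mu)$ be a standard Borel probability space. We identify distributions with their $\mu$-densities and write $\|\cdot\|$ for the $L^2(\mu)$ norm. All maps are assumed jointly measurable. Probability under $n$ i.i.d. draws from $f$ is written $f^n$.

**Assumption 1 (Model class).** The class $\mathcal Q$ is convex and contains more than one distribution, and $1/K\le f\le K$ for every $f\in\mathcal Q$.

**Assumption 2 (Convex distance).** The distance $d$ is a bounded metric on $\mathcal Q$ that is convex in each argument.

Assumption 1 is the classical setting of minimax density estimation (Yang and Barron, 1999). Assumption 2 covers $L^2$, total variation, $W_1$ on a bounded space, and maximum mean discrepancy with a bounded characteristic kernel.

**Definition 3.1 (Learner).** A learner is a sequence of maps $A_n:\mathcal X^n\to\mathcal Q$, possibly using fresh randomness at each call, whose output law does not depend on the order of the sample.

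Any algorithm with values in $\mathcal Q$ qualifies if it is run on shuffled data. The requirement on its values ensures that its guarantee covers the data it generates.

**Definition 3.2 (CRT; Wang, Niu and Li, 2026).** Fix $P_0\in\mathcal Q$ and integers $m_1,m_2\ge1$. Put $m=m_1+m_2$ and $\alpha=m_1/m$. The initial corpus consists of $m_1$ draws from $P_0$, and $\widehat P_0$ is the learner's output on it. In round $t\ge1$:

1. **Generation.** Draw $m_1$ points from $P_0$ and $m_2$ points from $\widehat P_{t-1}$, independently given the past.
2. **Accumulation.** Add them to the corpus, whose size becomes $n_t=m_1+mt$.
3. **Update.** Let $\widehat P_t$ be the learner's output on the whole corpus.

**Definition 3.3 (Capacity).** A set is $\varepsilon$-separated if its pairwise $L^2$ distances exceed $\varepsilon$. Let $H(\varepsilon)\in[0,\infty]$ be the logarithm of the largest size of an $\varepsilon$-separated subset of $\mathcal Q$. The capacity of $\mathcal Q$ is
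$$\mathcal C_n=\inf_{\varepsilon>0}\{n\varepsilon^2+H(\varepsilon)\}.$$

Up to constants, this is the information that $n$ draws can convey about a member of $\mathcal Q$ (Haussler and Opper, 1997; Yang and Barron, 1999). For a Hölder ball of smoothness $s$ in dimension $D$, it has order $n^{D/(2s+D)}$.

**Definition 3.4 (Adaptive sample).** A sample $Z=(Z_1,\dots,Z_n)$ is adaptive if, given an auxiliary random seed and $Z_1,\dots,Z_{i-1}$, each $Z_i$ has a density $g_i\in\mathcal Q$. Its average law is the random density $\bar g=n^{-1}\sum_i g_i$.

Every CRT corpus is an adaptive sample. Our first result compares such samples with i.i.d. ones.

**Theorem 3.5 (Transfer to adaptive data).** *Under Assumptions 1 and 2 there is a constant $C_K$, depending only on $K$, with the following property. If a learner satisfies $\sup_{f\in\mathcal Q}f^n\{d(A_n,f)>r\}\le\delta$, then every adaptive sample satisfies*
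$$\Pr\{d(A_n(Z),\bar g)>3r\}\le 5\,n^{1/4}\,e^{C_K\mathcal C_n}\sqrt\delta .$$

This suggests the following condition, which refers only to i.i.d. data. Put $C^*=2C_K+11$.

**Assumption 3 (Reliability at rate $p$).** For some $M,p>0$ and all large $n$,
$$\sup_{f\in\mathcal Q}f^n\{d(A_n,f)>Mn^{-p}\}\le e^{-C^*\mathcal C_n}.$$

**Theorem 3.6 (Convergence under CRT).** *Under Assumptions 1–3, both almost surely (with a random constant) and in expectation,*
$$d(\widehat P_t,P_0)\lesssim\begin{cases}t^{-\alpha},&p>\alpha,\\ t^{-\alpha}\log t,&p=\alpha,\\ t^{-p},&p<\alpha.\end{cases}$$
*If $Mn^{-p}$ in Assumption 3 is replaced by any sequence $r_n\to0$, then $d(\widehat P_t,P_0)\to0$ almost surely.*

Assumption 3 is often available at no cost. Least squares over a net attains $L^2$ error $O(\sqrt{\mathcal C_n/n})$ with the required confidence (Appendix C). Likelihood methods typically come with exponential deviation bounds (Wong and Shen, 1995). For a learner with such a bound, the entropy need not be checked at all.

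**Corollary 3.7 (Cross-entropy).** *Let Assumption 1 hold and let $p\in(0,1/2)$. Suppose that for all $n\ge1$ and $x\ge1$,*
$$\sup_{f\in\mathcal Q}f^n\big\{\mathrm{KL}(f\|A_n)>M(n^{-2p}+x/n)\big\}\le e^{-x}.$$
*Then under CRT, $\mathrm{KL}(P_0\|\widehat P_t)\lesssim t^{-2\min\{p,\alpha\}}$ almost surely, with an extra factor $\log^2t$ when $p=\alpha$.*

For the classes in Assumption 1, this addresses the first open direction listed by Wang, Niu and Li.

## 4 Collapse under Weaker Guarantees

We next show that the order of the exponent in Assumption 3 cannot be reduced on any nonparametric class.

**Theorem 4.1 (Every learner has a collapsing twin).** *Let Assumption 1 hold, with $\mu$ nonatomic and $\mathcal Q$ infinite-dimensional. Fix $P_0,P_1\in\mathcal Q$, $m_1,m_2\ge1$ and $\eta\in(0,1)$. There is $c=c(K,\alpha,\eta)>0$ such that for every learner $A$ there is a learner $A'$ with the following properties.*

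1. *For all large $n$, $\ \sup_{f\in\mathcal Q}f^n\{A'_n\ne A_n\}\le e^{-c\mathcal C_n}$.*
2. *Under CRT with learner $A'$ and target $P_0$, with probability at least $1-\eta$,*
$$\widehat P_t\in(1-\eta)P_1+\eta\mathcal Q\qquad\text{for every }t\ge0 .$$

For these classes $\mathcal C_n/\log n\to\infty$, so $A'$ inherits every polynomial rate of $A$, in probability and in every moment. Yet under recursion it stays near a prescribed wrong distribution forever, even if 99% of the data are real. It has no memory and sees neither timestamps nor provenance labels.

**Corollary 4.2 (The threshold).** *In the setting of Theorem 4.1, suppose also that $\mathcal Q$ is totally bounded in $L^2$, that Assumption 2 holds, and that $d\lesssim\|\cdot\|$. Say that a sequence $(\delta_n)$ certifies survival if $d(\widehat P_t,P_0)\to0$ in probability for every learner that satisfies*
$$\sup_{f\in\mathcal Q}f^n\{d(A_n,f)>r_n\}\le\delta_n\quad\text{for all large }n$$
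*for some $r_n\to0$. Then $\delta_n=e^{-a\mathcal C_n}$ certifies survival for all $a\ge C^*$, and fails to do so for all sufficiently small $a>0$. The failure is witnessed by a learner with $r_n\lesssim\sqrt{\mathcal C_n/n}$.*

If $H(\varepsilon)\asymp\varepsilon^{-\kappa}$, the minimax $L^2$ rate is $n^{-p}$ with $p=1/(2+\kappa)$ (Yang and Barron, 1999), and $\mathcal C_n\asymp n^{1-2p}$. The collapsing learner is then minimax optimal and satisfies the in-probability hypotheses of Wang, Niu and Li. Their in-probability conclusion therefore fails on every such class, for every target and every real-data fraction.

The probability-one version of their hypothesis cannot hold under Assumption 1. The laws $f^n$ are mutually absolutely continuous, so it would force $\mathcal Q$ to have diameter at most $2Mn^{-p}$ for all $n$.

## 5 Biased and Vanishing Real Data

In biased contaminated recursive training (BCRT), the real points of round $t$ come from a deterministic $P_t^{\rm bias}\in\mathcal Q$ in place of $P_0$.

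**Assumption 4 (Bias decay).** For some $q>0$, $\ d(P_t^{\rm bias},P_0)\lesssim t^{-q}$.

**Theorem 5.1 (Convergence and exact rate under BCRT).** *Under Assumptions 1–4, the rates of Theorem 3.6 hold with $p$ replaced by $\min\{p,q\}$.*

*Suppose further that $d(f,g)=|f-g|$ for a norm $|\cdot|$, and that $\min\{p,q\}>\alpha$. Then, almost surely in the completed normed space,*
$$t^\alpha(\widehat P_t-P_0)\longrightarrow W=\alpha\sum_{j\ge0}\frac{\Gamma(j+\alpha)}{j!}\,(P_j^{\rm bias}-P_0)+W',$$
*where $\mathbb E|W'|$ is bounded uniformly over bias sequences. Moreover $\Pr\{W\ne0\}>0$, and $\mathbb E\,d(\widehat P_t,P_0)\asymp t^{-\alpha}$.*

Taking zero bias shows that no reliable learner escapes the data-limited rate $t^{-\alpha}$, at any target. The first term of $W$ records the lasting effect of early bias, and it is the same for all reliable learners.

We finally allow the batch sizes to vary. The next result extends the Gaussian criterion of Turgeman and Tirer (2026) to all reliable learners on the classes considered here.

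**Theorem 5.2 (Vanishing real-data fraction).** *Let Assumptions 1–3 hold, with $d$ given by a norm. Suppose round $t$ of CRT adds deterministic numbers $m_{1,t}$ of real and $m_{2,t}$ of synthetic points, not both zero, bringing the corpus to size $n_t$.*

1. *If $\sum_tm_{1,t}/n_t=\infty$, then $\widehat P_t\to P_0$ almost surely.*
2. *Otherwise $\widehat P_t$ converges almost surely to a random limit, which lies in any given neighborhood of any $P_1\in\mathcal Q$ with positive probability.*

## 6 Discussion and Future Work

A clean-data guarantee certifies survival under recursion when its failure probability is exponentially small in the capacity of the model class, and no guarantee with an exponent of smaller order does. At that confidence, the phase transition predicted by Wang, Niu and Li holds for every learner. With weaker confidence, even minimax optimality gives no protection.

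The collapsing learner is deliberately constructed, and it depends on the target and the batch sizes. It shows what cannot be inferred from a clean-data guarantee. It does not suggest that deployed systems behave this way.

Three questions remain. First, the constants on the two sides of the threshold do not match. Second, the steering argument uses the two-sided bound on densities, and we do not know the threshold without it. Third, models that carry their parameters from round to round are not learners in the sense of Definition 3.1, so warm starts need a separate analysis.

# Appendix

Appendix A proves the transfer theorem, Appendix B the convergence results, and Appendix C the collapse results. We use two elementary facts throughout.

First, for $f,g\in\mathcal Q$ we have $\int g^2/f\,d\mu\le1+K\|f-g\|^2$. By Cauchy–Schwarz, every $\phi:\mathcal X^n\to[0,1]$ satisfies
$$\int\phi\,dg^n\le\Big(\int\phi\,df^n\Big)^{1/2}e^{nK\|f-g\|^2/2}.\tag{1}$$

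Second, if $\mathcal Q$ contains a $D$-dimensional simplex, a volume comparison gives $H(\varepsilon)\ge D\log(1/\varepsilon)-O(1)$. Hence
$$\mathcal C_n\ge\tfrac D2\log n-O(1).\tag{2}$$
This holds with $D=1$ under Assumption 1, and with every $D$ when $\mathcal Q$ is infinite-dimensional.

## A Transfer: Theoretical Details and Proof

We condition on the auxiliary seed, so that $g_i$ is a function of $Z_1,\dots,Z_{i-1}$. Let $U_1<\dots<U_n$ be the order statistics of $n$ uniform variables on $(0,1)$, independent of everything else. Set $U_0=0$, $U_{n+1}=1$ and $g_{n+1}=\bar g$. Define
$$\lambda_u=g_i\quad\text{for }u\in(U_{i-1},U_i],\qquad \tilde g=\int_0^1\lambda_u\,du\in\mathcal Q .$$

Call a field $h_u(x)$ *predictable* if it is a function of $u$, $x$ and the set of pairs $(U_i,Z_i)$ with $U_i<u$. The field $\lambda$ is predictable. The pair $(U,Z)$ has density $n!\prod_i\lambda_{u_i}(z_i)$ on $\{u_1<\dots<u_n\}\times\mathcal X^n$. We write $\iint h=\int_0^1\!\int h_u\,d\mu\,du$.

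**Lemma A.1 (Two likelihood bounds).** *Let $h\ge0$ be bounded and predictable, and put $L_h=\prod_ih_{U_i}(Z_i)/\lambda_{U_i}(Z_i)$.*

*(a) Suppose $f\in\mathcal Q$ and $\int_0^1h_u(x)\,du\le f(x)$ for all $x$ and all realizations. Then $\mathbb E[L_h\phi(Z)]\le\int\phi\,df^n$ for every symmetric $\phi\ge0$.*

*(b) In all cases, $\mathbb E[L_h\exp(n-n\iint h)]\le e\sqrt n$.*

*Proof.* (a) The function $\phi(z)\prod_ih_{u_i}(z_i)$ depends only on the unordered set of pairs $(u_i,z_i)$. Therefore
$$\mathbb E[L_h\phi(Z)]=\int\phi(z)\int_{(0,1)^n}\prod_ih_{u_i}(z_i)\,du\;d\mu^n(z).$$
It suffices to apply the following claim for each fixed $z$, with $h^i_v=h_v(z_i)$ and $c_i=f(z_i)$.

*Claim.* Let $h^1_v,\dots,h^k_v\ge0$ be bounded and depend on $u\in(a,1)^k$ only through $\{(j,u_j):u_j<v\}$. If $\int_a^1h^i_v\,dv\le c_i$ for all $i$ and all $u$ with distinct coordinates, then $\int_{(a,1)^k}\prod_ih^i_{u_i}\,du\le\prod_ic_i$.

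We use induction on $k$, the case $k=0$ being trivial. Let $y_i(v)$ be the value of $h^i_v$ when no coordinate lies below $v$, and put $\rho_i(v)=c_i-\int_a^vy_i\ge0$. If the smallest coordinate is $u_j=v$, the other functions satisfy the hypothesis on $(v,1)$ with constants $\rho_i(v)$. The integral is therefore at most
$$\sum_j\int_a^1y_j(v)\prod_{i\ne j}\rho_i(v)\,dv=\prod_i\rho_i(a)-\prod_i\rho_i(1)\le\prod_ic_i .$$

(b) Dropping the contribution of $(u_n,1)$ to $\iint h$ gives
$$\mathbb E\big[L_he^{-n\iint h}\big]\le\frac{n!}{n^n}\int_{u_1<\dots<u_n}\int\prod_i\Big[n\,h_{u_i}(z_i)\exp\Big(-n\int_{u_{i-1}}^{u_i}\!\int h_v\,d\mu\,dv\Big)\Big]d\mu^n\,du .$$
On $(u_{i-1},u_i]$ the field is determined by the first $i-1$ pairs. Integrate out the pairs from last to first. Each step has the form $\int F'e^{-F}\le1$. Finally, $n!\,e^n/n^n\le e\sqrt n$. ∎

Let $H_{\rm loc}(r)$ be the logarithm of the largest size of an $r$-separated subset of $\mathcal Q$ of diameter at most $6r$. It vanishes for $r\ge K$. It is nonincreasing, because a set can be contracted toward a member of $\mathcal Q$ (cf. Shrotriya and Neykov, 2022).

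**Lemma A.2 (Summing local entropies).** *If $H(\varepsilon)<\infty$, then $\sum_{i\ge1}H_{\rm loc}(16^i\varepsilon)\le H(\varepsilon)$.*

*Proof.* For $i\le I$, let $S_i$ attain $H_{\rm loc}(16^i\varepsilon)$, and fix $f_*\in\mathcal Q$. The points $2^{-I}f_*+\sum_{i=1}^I2^{-i}s_i$ with $s_i\in S_i$ lie in $\mathcal Q$. If $i$ is the largest index at which two choices differ, the corresponding points are at distance greater than
$$8^i\varepsilon-6\sum_{1\le k<i}8^k\varepsilon>8^i\varepsilon/7>\varepsilon .$$
Hence $\prod_i|S_i|\le e^{H(\varepsilon)}$. ∎

*Proof of Theorem 3.5.* Fix $\varepsilon$ with $H(\varepsilon)<\infty$. It suffices to prove the bound with $n\varepsilon^2+H(\varepsilon)$ in place of $\mathcal C_n$. Below, $C$ denotes an absolute constant.

**Step 1: Forecasts from a short advice string.** For $j\ge0$, put $\varepsilon_j=16\cdot2^{j/4}\varepsilon$. Fix an ordered maximal $\varepsilon_j$-separated set $\mathcal N_j\subset\mathcal Q$. Every member of $\mathcal Q$ lies within $\varepsilon_j$ of $\mathcal N_j$.

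Let $a_j$ be the average of $\lambda_u$ over $I_j=(1-2^{-j},1-2^{-j-1}]$, and let $b_j$ be its average over $(1-2^{-j},1]$. Both lie in $\mathcal Q$, and
$$b_0=\tilde g,\qquad b_j=2b_{j-1}-a_{j-1}.$$

An *advice string* is a sequence $\sigma=(f_0,k_1,k_2,\dots)$ with $f_0\in\mathcal N_0$ and integers $1\le k_j\le e^{H_{\rm loc}(\varepsilon_j)}$. Since $\varepsilon_j\ge16^{1+\lfloor j/16\rfloor}\varepsilon$, Lemma A.2 shows that there are at most $e^{17H(\varepsilon)}$ strings.

Given $\sigma$, define forecasts recursively. For $j\ge1$, let $f_j$ be the $k_j$-th of those members of $\mathcal N_j$ that lie within $3\varepsilon_j$ of $2f_{j-1}-a_{j-1}$. If there is no such member, let $f_j$ be the first member of $\mathcal N_j$. The forecast $f_j$ is known at time $1-2^{-j}$. Put $e_j=f_j-b_j$ and
$$E_\sigma=\{\|e_j\|\le\varepsilon_j\text{ for all }j\ge0\}.$$

These events cover the sample space. Indeed, if $\|e_{j-1}\|\le\varepsilon_{j-1}$, then $b_j$ is within $2\varepsilon_j$ of $2f_{j-1}-a_{j-1}$. The member of $\mathcal N_j$ nearest to $b_j$ is then among the at most $e^{H_{\rm loc}(\varepsilon_j)}$ candidates for $f_j$.

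**Step 2: Steering onto $f_0$.** Fix $\sigma$. Define a predictable field by $v_u=0$ on $I_0$ and
$$v_u=2(2f_{j-1}-a_{j-1}-f_j)=2(2e_{j-1}-e_j),\qquad u\in I_j,\ j\ge1 .$$
Its integral over $I_j$ is $2^{-(j-1)}e_{j-1}-2^{-j}e_j$. The $e_j$ are uniformly bounded, so these terms sum to $e_0$. Thus, for every realization and every $x$,
$$\int_0^1(\lambda_u+v_u)(x)\,du=f_0(x).\tag{3}$$
On $E_\sigma$ we also have
$$\int_0^1\|v_u\|^2du\le\sum_{j\ge1}2^{-j-1}\,36\,\varepsilon_j^2\le C\varepsilon^2.\tag{4}$$

**Step 3: Keeping the field positive.** The field $\lambda+v$ may be negative, so we modify it separately at each $x$, which we suppress from the notation. Let
$$R_u=f_0-\int_0^u(\lambda_s+v_s)\,ds .$$
Let $\tau$ be the infimum of those $u\in(0,1)$ for which
$$|v_u|>\frac1{2K}\qquad\text{or}\qquad\frac{R_u}{1-u}\notin\Big(\frac1{2K},2K\Big),$$
with $\tau=1$ if there are none. Note that $\tau>0$. Put $h_u=\lambda_u+v_u$ for $u\le\tau$, and $h_u=R_\tau/(1-\tau)$ for $u>\tau$.

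This field is predictable, and $\int_0^1h_u\,du=f_0$. Since $v$ is left-continuous and $R$ is continuous, $1/(2K)\le h\le2K$.

If $\tau<1$, one of two cases occurs.

*Case 1.* The time $\tau$ is the left endpoint of an interval $I_j$ on which $|v|>1/(2K)$. This interval has length $(1-\tau)/2$.

*Case 2.* The ratio $R_\tau/(1-\tau)$ equals $1/(2K)$ or $2K$. By (3), $R_\tau=\int_\tau^1(\lambda+v)$. Since $1/K\le\lambda\le K$, it follows that $|\int_\tau^1v|\ge(1-\tau)/(2K)$.

In both cases, using Cauchy–Schwarz in the second, $1-\tau\le8K^2\int_\tau^1v^2$. We have $h-\lambda=v$ before $\tau$ and $(h-\lambda)^2\le4K^2$ after it. Hence $\int_0^1(h-\lambda)^2\le32K^4\int_0^1v^2$. Integrating over $x$ and using (4),
$$\Delta:=\iint\frac{(h-\lambda)^2}{h}\le CK^5\varepsilon^2\qquad\text{on }E_\sigma .\tag{5}$$

**Step 4: Change of measure.** Let $\phi_f(z)$ be the probability, over the learner's randomness, that $d(A_n(z),f)>r$. This function is symmetric, so Lemma A.1(a) gives $\mathbb E[L_h\phi_{f_0}(Z)]\le\delta$.

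Apply Lemma A.1(b) to the field $\lambda^2/h$, whose likelihood ratio is $1/L_h$. Since $\iint\lambda=\iint h=1$, we have $\iint\lambda^2/h=1+\Delta$. Therefore $\mathbb E[L_h^{-1}e^{-n\Delta}]\le e\sqrt n$. By Cauchy–Schwarz and (5),
$$\mathbb E[\phi_{f_0}(Z)1_{E_\sigma}]\le\big(\mathbb E[L_h\phi_{f_0}]\;\mathbb E[L_h^{-1}1_{E_\sigma}]\big)^{1/2}\le e^{1/2}n^{1/4}e^{CK^5n\varepsilon^2}\sqrt\delta .\tag{6}$$

Take $C_K\ge128K$. We may assume $\sqrt\delta\,e^{128Kn\varepsilon^2}<1/5$, since otherwise the asserted bound is at least one. Suppose $f,g\in\mathcal Q$ satisfy $\|f-g\|\le16\varepsilon$. By (1), under $g^n$ the learner's output is within $r$ of both $f$ and $g$ with positive probability. Thus $d(f,g)\le2r$.

In particular, $d(f_0,\tilde g)\le2r$ on $E_\sigma$. Summing (6) over advice strings gives
$$\Pr\{d(A_n(Z),\tilde g)>3r\}\le e^{1/2}n^{1/4}e^{17H(\varepsilon)+CK^5n\varepsilon^2}\sqrt\delta .\tag{7}$$

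**Step 5: Removing the timestamps.** Condition on $Z$ and $A_n(Z)$. Then $\tilde g=\sum_{i=1}^{n+1}w_ig_i$ with $w$ uniform on the simplex, and the centroid of the simplex corresponds to $\bar g$. By Assumption 2, the set
$$\Big\{w:d\Big(A_n(Z),\sum_iw_ig_i\Big)\le3r\Big\}$$
is convex. If $d(A_n(Z),\bar g)>3r$, this set omits the centroid, so it lies on one side of a hyperplane through the centroid.

By Grünbaum (1960), each side of a hyperplane through the centroid of a convex body contains at least a fraction $1/e$ of its volume. Hence
$$\Pr\{d(A_n(Z),\bar g)>3r\}\le e\,\Pr\{d(A_n(Z),\tilde g)>3r\}.$$
Together with (7) and $e^{3/2}<5$, this proves the theorem. ∎

## B CRT and BCRT: Theoretical Details and Proofs

Let $Q_t$ be the average law of the corpus in round $t$, and put $\xi_t=d(\widehat P_t,Q_t)$. Theorem 3.5, Assumption 3 and (2) give
$$\Pr\{\xi_t>3Mn_t^{-p}\}\le5n_t^{-2}$$
once $n_t$ is large. Put $p'=\min\{p,1\}$. By the Borel–Cantelli lemma and the boundedness of $d$,
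$$\xi_t=O(n_t^{-p})\ \text{ almost surely},\qquad\mathbb E\xi_t\le Bn_t^{-p'}.\tag{8}$$
The constant $B$ does not depend on how the adaptive sample was generated.

*Proof of Theorems 3.6 and 5.1.* We treat BCRT, which contains CRT as the case of zero bias.

**Step 1: Upper bound.** Given (8), we follow the recursion of Wang, Niu and Li. We have
$$n_{t+1}Q_{t+1}=n_tQ_t+m_2\widehat P_t+m_1P^{\rm bias}_{t+1}.\tag{9}$$
Put $S_t=n_t\,d(Q_t,P_0)$ and $\beta_t=d(P_t^{\rm bias},P_0)$. Convexity and the triangle inequality give
$$S_{t+1}\le\Big(1+\frac{m_2}{n_t}\Big)S_t+m_2\xi_t+m_1\beta_{t+1}.$$
Let $\omega_t=\Gamma(t+\alpha)/t!$, so that $\omega_t\sim t^{\alpha-1}$. Since $n_t=m(t+\alpha)$,
$$1+\frac{m_2}{n_t}=\frac{t+1}{t+\alpha}=\frac{\omega_t}{\omega_{t+1}}.$$
Multiplying the recursion by $\omega_{t+1}$ and summing yields
$$d(\widehat P_t,P_0)\le\xi_t+\frac1{(t+\alpha)\omega_t}\Big[\alpha\sum_{j=0}^t\omega_j\beta_j+(1-\alpha)\sum_{j=0}^{t-1}\omega_{j+1}\xi_j\Big].\tag{10}$$

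The prefactor is asymptotic to $t^{-\alpha}$. The sum $\sum_{j\le t}j^{\alpha-1-s}$ has order $1$, $\log t$ or $t^{\alpha-s}$ according as $s>\alpha$, $s=\alpha$ or $s<\alpha$. With (8) and $\alpha<1$, this gives the stated rates, almost surely and in expectation. If only $r_n\to0$ is assumed, then $\xi_t\to0$ almost surely, and the right side of (10) tends to zero.

**Step 2: The limit.** When $d$ is given by a norm, the same computation applied directly to (9) gives the identity
$$Q_t-P_0=\frac1{(t+\alpha)\omega_t}\Big[\alpha\sum_{j=0}^t\omega_j(P_j^{\rm bias}-P_0)+(1-\alpha)\sum_{j=0}^{t-1}\omega_{j+1}(\widehat P_j-Q_j)\Big].$$
If $\min\{p,q\}>\alpha$, both series converge absolutely and $t^\alpha\xi_t\to0$, almost surely. This proves convergence to $W$, with
$$W'=(1-\alpha)\sum_{j\ge0}\omega_{j+1}(\widehat P_j-Q_j).$$
By (8), $\mathbb E|W'|$ is bounded uniformly over bias sequences.

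**Step 3: The limit is not zero.** Choose $P_1\ne P_0$ in $\mathcal Q$, and replace $P_j^{\rm bias}$ by $P_1$ for $j\le T$. The deterministic term of $W$ then has norm of order $T^\alpha$, while $\mathbb E|W'|$ stays bounded. For large $T$, the modified process therefore has $\lim_t t^\alpha(\widehat P_t-P_0)\ne0$ with positive probability.

Only finitely many sampling densities were changed, each by a factor in $[K^{-2},K^2]$. The two trajectory laws are thus mutually absolutely continuous, and $\Pr\{W\ne0\}>0$ for the original process. Fatou's lemma gives $\liminf_t t^\alpha\,\mathbb E\,d(\widehat P_t,P_0)>0$. ∎

*Proof of Corollary 3.7.* Comparing KL with the squared Hellinger distance and the $\chi^2$ divergence gives, on $\mathcal Q$,
$$\|f-g\|^2/(4K)\le\mathrm{KL}(f\|g)\le K\|f-g\|^2 .$$
Taking $x=1$ shows that $\|A_n-f\|\le M'n^{-p}$ with $f^n$-probability at least $1/2$, where $M'=\sqrt{8KM}$.

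Let $f_1,\dots,f_N\in\mathcal Q$ be $\rho$-separated and lie within $2\rho$ of some $g\in\mathcal Q$. Take $n=\lceil(2M'/\rho)^{1/p}\rceil$. The events $\{\|A_n-f_i\|\le\rho/2\}$ are disjoint. By (1), each has $g^n$-probability at least $\frac14e^{-4Kn\rho^2}$. Hence $N\le4e^{4Kn\rho^2}$.

Covering $\mathcal Q$ by a maximal $2\rho$-separated set now gives $H(\rho)\le H(2\rho)+O(\rho^{2-1/p})$ for $\rho\le K$. Since $p<1/2$, summing over dyadic scales yields $H(\varepsilon)\lesssim\varepsilon^{2-1/p}$, and so $\mathcal C_n\lesssim n^{1-2p}$. The hypothesis with $x=C^*\mathcal C_n$ then gives Assumption 3 for the $L^2$ distance, and Theorem 3.6 applies. ∎

*Proof of Theorem 5.2.* Put $\gamma_t=m_{1,t}/n_t$ and $\zeta_t=(m_{2,t}/n_t)(\widehat P_{t-1}-Q_{t-1})$. Then
$$Q_t=Q_{t-1}+\gamma_t(P_0-Q_{t-1})+\zeta_t .$$
By (8) and the inequality $1-y\le(1-y^{p'})/p'$ on $[0,1]$,
$$\sum_{t>T}\mathbb E|\zeta_t|\le B\sum_{t>T}\Big(1-\frac{n_{t-1}}{n_t}\Big)n_{t-1}^{-p'}\le\frac B{p'}\,n_T^{-p'}.$$
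Thus $\sum_t|\zeta_t|<\infty$ and $\xi_t\to0$, almost surely.

If $\sum\gamma_t=\infty$, then $\limsup_t|Q_t-P_0|\le\sum_{t>T}|\zeta_t|$ for every $T$. This proves the first claim.

If $\sum\gamma_t<\infty$, the increments of $Q_t$ are absolutely summable, so $Q_t$ and $\widehat P_t$ converge to a common limit $Q_\infty$ in the completed space. Modify the process by drawing all points of rounds $0,\dots,T$ from $P_1$. For the modified process $Q_T=P_1$, and
$$\mathbb E|Q_\infty-P_1|\le\operatorname{diam}_d(\mathcal Q)\sum_{t>T}\gamma_t+\frac B{p'}\,n_T^{-p'},$$
which tends to zero as $T\to\infty$. Mutual absolute continuity, as in Step 3 above, gives the second claim. ∎

## C Collapse: Theoretical Details and Proof

For a sample $z_1,\dots,z_k$, define the least-squares criterion $\ell(f)=\|f\|^2-\frac2k\sum_if(z_i)$.

**Lemma C.1 (Least-squares test).** *Let $Z_1,\dots,Z_k$ be independent, with densities in $\mathcal Q$ whose average is $g$. If $f,f'\in\mathcal Q$ and $\|f-g\|\le\|f'-f\|/4$, then*
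$$\Pr\{\ell(f')\le\ell(f)\}\le\exp\big(-k\|f'-f\|^2/(40K)\big).$$

*Proof.* Put $\psi=f'-f$. The mean of $\ell(f')-\ell(f)$ is $\|\psi\|^2+2\langle\psi,f-g\rangle\ge\|\psi\|^2/2$. The event therefore requires
$$\sum_i\big(\psi(Z_i)-\mathbb E\psi(Z_i)\big)\ge k\|\psi\|^2/4 .$$
The summands are bounded by $2K$ and have total variance at most $kK\|\psi\|^2$. Bernstein's inequality gives the result. ∎

*Proof of Theorem 4.1.* Set
$$\theta=\frac{\eta}{2K^2},\qquad w=\frac{\eta(1-\alpha)\theta}4,\qquad c_1=\frac{w^2}{160K}.$$

**Step 1: Codebooks.** Let $s_0$ be a large integer, and put $s_{l+1}=\lceil(1+\theta)s_l\rceil\le2s_l$. Epoch $l$ consists of the rounds $s_l\le t<s_{l+1}$. Write $N_l=n_{s_l}$ and $\rho_l^2=\mathcal C_{N_l}/(2N_l)$.

By the definition of capacity, $H(\rho_l)\ge\mathcal C_{N_l}/2$. We may therefore choose a $\rho_l$-separated codebook $\mathcal V_l\subset\mathcal Q$ of size $\lceil\exp(c_1\mathcal C_{N_l})\rceil$.

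Since $\mu$ is nonatomic, there are maps $\pi:\mathcal X\to[0,1]$ and $V_l:\mathcal X\to\mathcal V_l$, $l\ge0$, that are independent and uniformly distributed under $\mu$. Each point $z$ thus prescribes a sequence of generators,
$$G^z_t=P_1\quad(t<s_0),\qquad G_t^z=(1-\eta)P_1+\eta V_l(z)\quad(t\text{ in epoch }l),$$
and a sequence of average laws,
$$Q_t^z=\frac1{n_t}\Big[m_1(t+1)P_0+m_2\sum_{j<t}G_j^z\Big].$$

**Step 2: Certified points.** Let $t$ lie in epoch $l+1$, where $l\ge0$, and write $n=n_t$. Then $N_l<n\le4ms_l\le4N_l$, so $\mathcal C_{N_l}\ge\mathcal C_n/4$.

For $v\in\mathcal V_l$, let $Q_t^{z,v}$ be obtained from $Q_t^z$ by replacing $V_l(z)$ with $v$. This codeword has weight $\eta m_2(s_{l+1}-s_l)/n\ge w$. Hence
$$\|Q_t^{z,v}-Q_t^{z,v'}\|>w\rho_l\qquad\text{for }v\ne v'.\tag{11}$$

Call a point $z_i$ of a corpus of size $n$ *certified* if $V_l(z_i)$ is the unique minimizer of $v\mapsto\ell(Q_t^{z_i,v})$, where $\ell$ is computed from the other $n-1$ points. The function being minimized depends on $z_i$ only through the $V_k(z_i)$ with $k\ne l$. Therefore, for any fixed values of the other points,
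$$\mu\{z_i:z_i\text{ is certified}\}\le1/|\mathcal V_l|\le e^{-c_1\mathcal C_n/4}.\tag{12}$$

**Step 3: The twin.** On a corpus of size $n_t$, the learner $A'$ acts as follows.

- If $t<s_0$, it outputs $P_1$.
- If $t$ is in epoch $0$, it outputs $G_t^z$ for the point $z$ with the smallest value of $\pi$, or $P_1$ in case of a tie.
- If $t\ge s_1$ and exactly one point $z$ is certified, it outputs $G_t^z$.

In all other cases, and at all other sample sizes, it returns the output of $A$. This rule does not depend on the order of the corpus and takes values in $\mathcal Q$.

By (12), for $f\in\mathcal Q$ and $n\ge N_1$,
$$f^n\{A'_n\ne A_n\}\le Kn\,e^{-c_1\mathcal C_n/4}.$$
Since $\mathcal C_n/\log n\to\infty$ by (2), the first claim holds with $c=c_1/5$.

**Step 4: The twin stays locked.** Consider an *ideal process* that uses the generator $P_1$ before round $s_0$ and $G_t^{Z_*}$ from then on. Here $Z_*$ is the almost surely unique minimizer of $\pi$ among the first $N_0$ points. The CRT process of $A'$ can be coupled to coincide with the ideal process as long as $A'$ returns $G_t^{Z_*}$. We bound the probability that this ever fails along the ideal process.

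In epoch $0$, failure requires a new point with $\pi\le\pi(Z_*)$. At most $\theta N_0$ points arrive in rounds $s_0+1,\dots,s_1-1$, and each has conditional probability at most $K\pi(Z_*)$ of being such a point. Moreover,
$$\mathbb E\,\pi(Z_*)\le\int_0^1(1-x/K)^{N_0}dx\le K/N_0 .$$
The failure probability in epoch $0$ is thus at most $K^2\theta=\eta/2$.

For the later epochs, fix $i\le N_0$. Let $\Pr_i$ be the law of the ideal process with $Z_i$ in place of $Z_*$. The two laws agree on the event $\{Z_*=Z_i\}$. Under $\Pr_i$, given $Z_i$, the other points are independent with densities in $\mathcal Q$. Let $t$ lie in epoch $l+1$ and write $n=n_t$. Two kinds of failure are possible.

*Another point is certified.* By (12) and conditional independence, this has probability at most $Kn\,e^{-c_1\mathcal C_n/4}$.

*The point $Z_i$ is not certified.* The average density of the other points is within $K/(n-1)$ of $Q_t^{Z_i}$. For large $s_0$ we have $\rho_l\ge N_l^{-1/2}$, so this distance is at most $w\rho_l/4$. By Lemma C.1 and (11), the probability of this failure is at most
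$$|\mathcal V_l|\exp\Big(-\frac{N_lw^2\rho_l^2}{40K}\Big)=|\mathcal V_l|\,e^{-2c_1\mathcal C_{N_l}}\le2e^{-c_1\mathcal C_n/4}.$$

Summing over $i\le N_0$ and over rounds, the probability of a failure after epoch $0$ is at most
$$\sum_{t\ge s_1}n_t(Kn_t+2)\,e^{-c_1\mathcal C_{n_t}/4}.$$
This is a tail of a convergent series, because $\mathcal C_n/\log n\to\infty$. It is below $\eta/2$ when $s_0$ is large, which proves the second claim. ∎

*Proof of Corollary 4.2.* Sufficiency is the last statement of Theorem 3.6.

For necessity, choose $\varepsilon=\varepsilon(n)$ with $n\varepsilon^2+H(\varepsilon)\le2\mathcal C_n$. Let $A_n$ minimize $\ell$ over a maximal $\varepsilon$-separated set, breaking ties in a fixed order. Comparing each member with the one nearest to $f$, Lemma C.1 gives
$$f^n\{\|A_n-f\|>r+\varepsilon\}\le\exp\big(2\mathcal C_n-nr^2/(40K)\big)\qquad\text{for }r\ge4\varepsilon .$$
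Thus $A$ has error $r_n\lesssim\sqrt{\mathcal C_n/n}$ with failure probability at most $e^{-C^*\mathcal C_n}$. Total boundedness gives $\mathcal C_n=o(n)$, so $r_n\to0$.

Choose $P_1\ne P_0$ and $\eta$ with $\eta\operatorname{diam}_d(\mathcal Q)<d(P_0,P_1)/2$. Let $A'$ be the twin of $A$ from Theorem 4.1. It has the same error $r_n$, with failure probability at most $e^{-c\mathcal C_n/2}$ for large $n$. By convexity of $d$, with probability at least $1-\eta$ it satisfies $d(\widehat P_t,P_0)\ge d(P_0,P_1)/2$ for all $t$. ∎
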